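# Anchored projection method for nonlinear monotone equations and the optimal asymptotic constant for smooth maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a derivative-free method for monotone Lipschitz equations that have a solution. It stores a fixed number of vectors, needs no upper bound on the Lipschitz constant $L$, and converges to the solution nearest to the starting point. Let $D$ be the distance to that solution, and let the method's initial estimate of $L$ be at most $L$. After $N$ function evaluations the residual is at most $(c+o(1))LD/N$, uniformly in the dimension, where $c$ can be taken arbitrarily close to $10/3$. The best earlier constant known to us is $4$. On every class of such maps whose Jacobians have a common modulus of continuity, $c$ can be taken arbitrarily close to $3\sqrt3/2$. In high dimension no deterministic method has a smaller constant.

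*MSC:* 65H10; 47H05; 90C60

*Keywords:* Monotone equations; Projection method; Anchoring; Evaluation complexity

## 1. Introduction

This paper concerns the system
$$F(x)=0,\tag{1.1}$$
where $F:R^n\to R^n$ is monotone and Lipschitz continuous:
$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad \|F(x)-F(y)\|\le L\|x-y\|\qquad\forall x,y\in R^n.$$
The optimality conditions of smooth convex programs and convex–concave saddle problems have this form. For large $n$ one wants methods that use only values of $F$ and store no matrix. We measure their cost by the number $N$ of evaluations of $F$, and we write $D$ for a bound on the distance from the starting point to the solution set.

Zhang and Zhou [22] combined the Barzilai–Borwein step [1] with the hyperplane projection of Solodov and Svaiter [17]. Their Theorem 3.2 shows that the iterates converge to some solution whenever one exists, but it gives no rate. Related methods have since been shown to converge without Lipschitz continuity; see [8] and its references. Parameter-free extragradient methods have residual $o(N^{-1/2})$ [14].

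Faster rates come from Halpern's anchoring [7]. Diakonikolas [6] obtained the order $LD/N$ up to a logarithm, and Yoon and Ryu [21] removed the logarithm and showed that the order is optimal. A rate $o(1/N)$ is possible for each fixed $F$ [5], but not uniformly in $F$ and $n$. What remains to be determined in the worst case is the constant.

The fast extragradient method of Lee and Kim [10] has residual at most $2LD/k$ after $k$ iterations with two evaluations each, that is, $4LD/N$. We know of no smaller constant, including for methods with one evaluation per iteration [16,20]. On the other side, Shugart and Altschuler [15] proved the lower bound $(3\sqrt3/2+o(1))LD/N$ for Krylov methods on affine problems. Here $3\sqrt3/2\approx2.598$.

Under the hypotheses of [22], we prove convergence to the nearest solution and lower the asymptotic constant from $4$ to any number above $10/3$. If the Jacobian has a given modulus of continuity, the same method achieves any constant above $3\sqrt3/2$ without knowing the modulus. This closes the gap for smooth nonlinear equations. For nonsmooth equations the gap is narrowed but remains open.

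Section 2 describes the method, Section 3 proves the convergence theorem, and Section 4 gives the matching lower bound.

## 2. Algorithm

Throughout, $\delta\in(0,1)$ is fixed and
$$c_0=3\sqrt3/2,\qquad c_1=10/3.$$
A large integer $m$ and a small number $\sigma\in(0,1)$ will be chosen in Section 3. They depend only on $\delta$.

We begin with an averaged form of the separating hyperplane of [17]. Given $x\in R^n$ and $\lambda>0$, a *trial* consists of points $w_1,\dots,w_m$ and weights $p_i\ge0$ with sum one. Put
$$g=\sum_i p_iF(w_i),\qquad a=\sum_i p_i\langle F(w_i),x-w_i\rangle,\qquad \rho=\lambda\|g\|+\max_i\|w_i-x\|.$$
By monotonicity, every solution $\bar x$ satisfies $\langle g,x-\bar x\rangle\ge a$. We accept the trial if
$$a\ge\lambda\|g\|^2+\sigma\rho^2/\lambda.\tag{2.1}$$
Then $x-2\lambda g$ is a relaxed projection of $x$ onto a half-space containing all solutions, and
$$\|x-2\lambda g-\bar x\|^2\le\|x-\bar x\|^2-4\sigma\rho^2.\tag{2.2}$$
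The aim is to pass (2.1) with $\lambda/m$ as large as possible. We use two rules, each costing $m$ evaluations.

The first rule uses a fixed polynomial. Let $\Omega=\{\zeta\in\mathbb C:|\zeta|\le1,\ \operatorname{Re}\zeta\ge0\}$. Let $\Phi$ map the exterior of $\Omega$ conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. The Faber polynomial $\Phi_j$ is the polynomial part of $\Phi^j$. Put
$$\Lambda=(1-\delta)m/c_0,\qquad T=2\Lambda+2.$$
Let $\Theta$ take the values $0,1,T$ with probabilities $1/T,\,1/T,\,1-2/T$. It serves only to define the probability density $\chi(s)=\operatorname{Prob}(\Theta>s)/\mathbb E\Theta$ on $[0,T]$ and the entire function
$$R(\zeta)=\int_0^T\chi(s)\int_0^s e^{-u\zeta}\,du\,ds.\tag{2.3}$$
Let $P(\zeta)=\sum_{j=0}^{m-2}\beta_j\zeta^j$ be the Faber series of $R$ truncated after $\Phi_{m-2}$. The $\beta_j$ are real by symmetry.

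**Rule 0.** Put $t=\lambda/\Lambda$, $w_1=x$ and
$$w_{i+1}=x-t\beta_{m-1-i}F(x)+t\big(F(w_i)-F(x)\big),\qquad 1\le i<m.\tag{2.4}$$
Take $p_m=1$ and all other weights zero.

**Rule 1.** Put
$$h_i=\exp\big(-m^{-1/3}\max\{0,\,i-m+m^{2/3}\}\big),\qquad H=\sum_{i=2}^m h_i,\qquad t=\frac{10\lambda}{3H}.$$
Starting from $w_1=x$, compute
$$v_i=th_iF(w_i),\qquad w_{i+1}=x-\frac35\sum_{j=2}^i v_j-\frac12v_i,\qquad 1\le i\le m.\tag{2.5}$$
Take $p_1=0$ and $p_i=h_i/H$ for $i\ge2$. The point $w_{m+1}$ is used only in the analysis.

**Algorithm 1.**

*Step* 0: Take $x_0\in R^n$ and $r>0$. Set $k:=0$, $l:=0$, $s_0:=0$.

*Step* 1: Put $\lambda=(1-\delta)^{\lfloor l/2\rfloor}m/r$. Form a trial at $(x_k,\lambda)$ by Rule 0 if $l$ is even and by Rule 1 if $l$ is odd. If (2.1) fails, set $l:=l+1$ and repeat this step. Otherwise set $\lambda_k=\lambda$ and $g_k=g$.

*Step* 2: Compute
$$y_k=x_k-2\lambda_kg_k,\qquad s_{k+1}=s_k+2\lambda_k,\qquad x_{k+1}=x_0+\frac{s_k}{s_{k+1}}(y_k-x_0).\tag{2.6}$$
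Set $k:=k+1$. If $k$ is a power of $2$, reset $l:=0$.

*Step* 3: If $k=j^8$ for an integer $j$, compute an output $z_j$ as follows. Put $\mu=r/j^5$ and $G(u)=F(u)+\mu(u-x_k)$. Start with $u=x_k$ and $t=1/r$, and repeat $j^6$ times:

> Put $w=u-tG(u)$. If $t\|G(w)-G(u)\|\le\frac12\|w-u\|$, set $u:=u-tG(w)$. Otherwise set $t:=t/2$.

Let $z_j$ be the final $u$. In either case, return to Step 1.

We write $z(N)$ for the last output completed within the first $N$ evaluations, and $z(N)=x_0$ if there is none.

**Remarks.** (i) The sums can be accumulated, so the number of stored vectors is an absolute constant. The method uses neither $L$, $D$ nor a prescribed budget. The parameter $r$ is a lower estimate of $L$. We assume $L\ge r$, which can always be arranged by enlarging $L$.

(ii) Rule 0 is Horner's scheme with differences in place of Jacobian products. Faber approximation of matrix exponentials is a standard tool [3]. Rule 1 is Popov's method [13] with two different coefficients, as in [11], and with tapered final steps. Step 3 applies the extragradient method [9] to a proximal subproblem.

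(iii) The anchor in (2.6) is Halpern's [7]. Because of it, the distance decrease in [22, Theorem 3.2] is asserted here only from $x_k$ to $y_k$, and with the factor $\sigma$.

## 3. Convergence property

We need the following facts on Faber polynomials. The first is classical [18], and the second is due to Beckermann [2].

**Lemma 3.1.** (i) *If $f$ is entire, then $f=\sum_{j\ge0}\alpha_j\Phi_j$ locally uniformly, and for every $\gamma>0$,*
$$|\alpha_j|\le e^{-\gamma j}\max\{|f(\zeta)|:|\Phi(\zeta)|=e^\gamma\}.$$
(ii) *If the numerical range of a matrix $A$ lies in the convex set $\Omega$, then $\|\Phi_j(A)\|\le2$ for all $j$.*

Let $\Gamma=\log|\Phi|$ outside $\Omega$ and $\Gamma=0$ on $\Omega$. The slope in part (i) of the next lemma was computed in [15].

**Lemma 3.2.** (i) *As $\zeta\to0$, $\Gamma(\zeta)=(2/c_0)\max\{-\operatorname{Re}\zeta,0\}+O(|\zeta|^2)$.*

(ii) *There is $\gamma>0$, depending only on $\delta$, such that $\Gamma(\zeta)=\gamma$ implies $-\operatorname{Re}\zeta\le(1+\delta)c_0\gamma/2$.*

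**Proof.** Write $(i+\zeta)/(i-\zeta)=e^{s+it}$. The exterior of $\Omega$ corresponds to $s\in R$, $0<t<3\pi/2$. The function $q=e^{2(s+it)/3}$ maps it onto the upper half-plane and sends $\infty$ to $q_0=e^{2\pi i/3}$. Hence $\Gamma=\log|(q-\bar q_0)/(q-q_0)|$, which gives
$$\tanh\Gamma=\frac{\sqrt3\,\sin(2t/3)}{2\cosh(2s/3)+\cos(2t/3)},\qquad -\operatorname{Re}\zeta=\frac{\sin t}{\cosh s+\cos t}.$$
Expansion at $s=t=0$ proves (i).

For (ii), only $0<t<\pi$ matters. There $\sin t\le\frac32\sin(2t/3)$, so
$$\frac{-\operatorname{Re}\zeta}{\Gamma(\zeta)}\le\frac{\sqrt3}2\cdot\frac{2\cosh(2s/3)+1}{\cosh s+\cos t}.$$
Take a sequence with $\Gamma\to0$. Along a subsequence, either $|s|\to\infty$, or $s$ converges and $t\to0$. In the first case the right side tends to zero. In the second its limit is at most $3\sqrt3/4=c_0/2$, because $\cosh(2s/3)-1\le\frac49(\cosh s-1)$. So every sufficiently small $\gamma$ works. □

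The next two lemmas say when a trial is accepted.

**Lemma 3.3.** *For every sufficiently large $m$ there are positive numbers $B,\varepsilon,\sigma_0$, depending only on $\delta$ and $m$, with the following property. Let $F$ be monotone and $L$-Lipschitz. Suppose that on the ball $\|w-x\|\le B\|F(x)\|/L$ it is continuously differentiable and $\|F'(w)-F'(x)\|\le\varepsilon L$. If $\lambda L\le(1-\delta)m/c_0$ and $\sigma\le\sigma_0$, then Rule 0 satisfies (2.1).*

**Proof.** If $F(x)=0$, both sides of (2.1) vanish. Otherwise put $A=tF'(x)$ and $b=tF(x)$. Since $tL\le1$, the matrix $A$ is monotone and $\|A\|\le1$. Thus its numerical range lies in $\Omega$, and $\|e^{-uA}\|\le1$ for $u\ge0$. Define
$$Q(d)=\langle b-Ad,d\rangle-\Lambda\|b-Ad\|^2.$$

We first bound $Q(R(A)b)$ from below. Let $\xi(s)=\int_0^se^{-uA}b\,du$, so that $\xi'=b-A\xi$. Let $\bar\xi=\int\chi\xi=R(A)b$. Then
$$b-A\bar\xi=\int\chi\xi'=\frac{\mathbb E\,\xi(\Theta)}{\mathbb E\Theta}.$$
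The function $d\mapsto\langle b-Ad,d\rangle$ is concave, so Jensen's inequality gives
$$\langle b-A\bar\xi,\bar\xi\rangle\ge\int\chi\langle\xi',\xi\rangle=\frac{\mathbb E\|\xi(\Theta)\|^2}{2\,\mathbb E\Theta}=\frac{\mathbb E\Theta}2\|b-A\bar\xi\|^2+\frac{\mathbb E\|\xi(\Theta)-\mathbb E\xi(\Theta)\|^2}{2\,\mathbb E\Theta}.$$
The variance in the last term is at least $T^{-2}\|\xi(1)-\xi(0)\|^2$. Also $\|\xi(1)\|\ge\|b\|/2$, because $\|e^{-uA}b-b\|\le u\|b\|$. Since $2\Lambda\le\mathbb E\Theta\le T$, we get
$$Q(R(A)b)\ge\|b\|^2/(8T^3).\tag{3.1}$$

Next we replace $R$ by $P$. By (2.3), $|R(\zeta)|\le T\max\{1,e^{-T\operatorname{Re}\zeta}\}$. On the level curve of Lemma 3.2(ii), this is at most $C_\delta\,m\,e^{\gamma(1-\delta^2)m}$. Summing the Faber series from $j=m-1$ and using Lemma 3.1, we obtain
$$\|R(A)-P(A)\|\le C'_\delta\,m\,e^{-\gamma\delta^2m}.$$
Both $\|R(A)\|$ and $\Lambda$ are at most $T=O(m)$. So for large $m$, (3.1) gives
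$$Q(P(A)b)\ge\|b\|^2/(16T^3).\tag{3.2}$$

Finally we return to $F$. Put $d_i=x-w_i$ and $B=\sum_j|\beta_j|$. From (2.4) and $tL\le1$ we have $\|d_{i+1}\|\le|\beta_{m-1-i}|\|b\|+\|d_i\|$. Hence $\|d_i\|\le B\|b\|$, and all $w_i$ lie in the stated ball. Consequently
$$tF(w_i)=b-Ad_i+\eta_i,\qquad\|\eta_i\|\le\varepsilon B\|b\|,\qquad d_{i+1}=\beta_{m-1-i}b+Ad_i-\eta_i.$$
It follows that $d_m$ and $tF(w_m)$ differ from $P(A)b$ and $b-AP(A)b$, respectively, by at most $m\varepsilon B\|b\|$. All four vectors have norm at most $(1+B)\|b\|$. For small $\varepsilon$, (3.2) therefore yields
$$\lambda(a-\lambda\|g\|^2)=\Lambda\big(\langle tF(w_m),d_m\rangle-\Lambda\|tF(w_m)\|^2\big)\ge\frac{\Lambda\|b\|^2}{32T^3}.$$
Since $\rho\le(B+\Lambda(1+B))\|b\|$, (2.1) holds for all sufficiently small $\sigma$. □

**Lemma 3.4.** *Let $m$ be sufficiently large, depending only on $\delta$, and let $\sigma\le\delta/(108m)$. If $F$ is $L$-Lipschitz and $\lambda L\le(1-\delta)m/c_1$, then Rule 1 satisfies (2.1).*

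**Proof.** We have $H\ge m-m^{2/3}-2$. So for large $m$, $h_1=1$ and $tL\le1-\delta/2$. Put $e_i=w_{i+1}-w_i$ and $E=(\sum_{i=1}^m\|e_i\|^2)^{1/2}$. By (2.5),
$$e_1=-\tfrac12v_1,\qquad e_i=-\tfrac{11}{10}v_i+\tfrac12v_{i-1}\quad(i\ge2).\tag{3.3}$$
Since $\frac35v_i=2\lambda p_iF(w_i)$ for $i\ge2$,
$$2\lambda(a-\lambda\|g\|^2)=\frac35\sum_{i=2}^m\langle v_i,x-w_i\rangle-\frac12\Big\|\frac35\sum_{i=2}^mv_i\Big\|^2=\sum_{i=2}^m\Big(\frac3{10}\langle v_i,v_{i-1}\rangle-\frac9{50}\|v_i\|^2\Big).$$
By (3.3), three times the last summand equals
$$\|e_i\|^2-\|v_i-v_{i-1}\|^2+\tfrac34\big(\|v_{i-1}\|^2-\|v_i\|^2\big).$$
Summing and using $\frac34\|v_1\|^2\ge\|e_1\|^2$, we find
$$6\lambda(a-\lambda\|g\|^2)\ge E^2-\sum_{i=2}^m\|v_i-v_{i-1}\|^2-\|v_m\|^2.\tag{3.4}$$

Let $V=(\sum_i\|v_i\|^2)^{1/2}$. From (3.3), $V\le2E+V/2$, so $V\le4E$. We also have
$$v_i-v_{i-1}=th_i\big(F(w_i)-F(w_{i-1})\big)-(1-h_i/h_{i-1})v_{i-1},$$
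with $0\le1-h_i/h_{i-1}\le m^{-1/3}$. So the sum in (3.4) is at most $(1-\delta/2+4m^{-1/3})^2E^2$. Moreover,
$$\|v_m\|\le h_m\Big(\|v_1\|+\sum_{i<m}\|e_i\|\Big)\le3\sqrt m\,e^{-m^{1/3}}E.$$
Thus for large $m$ the right side of (3.4) is at least $\delta E^2/2$. Since $\rho\le\frac3{10}\sqrt m\,V+\sqrt m\,E\le3\sqrt m\,E$, (2.1) follows. □

We now fix $m$ and $\sigma$ so that both lemmas apply. For the rest of this section, $F$ is monotone and $L$-Lipschitz with $L\ge r$, and (1.1) is solvable. The solution set is closed and convex. Let $x^*$ be its point nearest to $x_0$, and let $D>0$ satisfy $D\ge\|x_0-x^*\|$. Unless stated otherwise, $C$ denotes positive constants depending only on $\delta$ and $L/r$.

By Lemma 3.4, the counter $l$ never passes the first odd value for which $\lambda L\le(1-\delta)m/c_1$. Hence Algorithm 1 is well defined, $l\le C$, and
$$\frac{(1-\delta)^2m}{c_1L}\le\lambda_k\le\frac mr.\tag{3.5}$$

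We compare the iterates with the continuous solution of
$$X(s)=x_0-\frac1s\int_0^suF(X(u))\,du,\qquad X(0)=x_0.\tag{3.6}$$
Picard iteration gives a unique solution on $[0,\infty)$, since $u/s\le1$. This is the anchored flow. Part (i) below is known [19], and we include its short proof.

**Lemma 3.5.** (i) *We have $\|F(X(s))\|\le2D/s$, $\|X(s)-x^*\|\le D$, and $X(s)\to x^*$ as $s\to\infty$.*

(ii) *For $k\ge1$, $\|x_k-X(s_k)\|\le CD/\sqrt k$.*

**Proof.** (i) Put $f=F\circ X$. Then $sX'=-sf-(X-x_0)$. The function
$$\tfrac12s^2\|f\|^2+s\langle f,X-x_0\rangle$$
is locally Lipschitz for $s>0$ and tends to zero as $s\to0$. Its derivative is $-s^2\langle f',X'\rangle\le0$ almost everywhere. Therefore
$$\tfrac s2\|f\|^2\le\langle f,x_0-X\rangle\le\langle f,x_0-x^*\rangle\le D\|f\|.$$
Monotonicity also gives
$$\big(s^2\|X-x^*\|^2\big)'\le2s\langle x_0-x^*,X-x^*\rangle,\tag{3.7}$$
which implies $\|X-x^*\|\le D$. Every cluster point of $X(s)$ as $s\to\infty$ is a solution, so $\limsup\langle x_0-x^*,X-x^*\rangle\le0$. Integrating (3.7) now gives $X(s)\to x^*$.

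(ii) Put $\tau_k=2\lambda_k$ and $\Delta_k=x_k-X(s_k)$. Let $\bar f_k$ be the mean of $f$ on $[s_k,s_{k+1}]$. By (2.6) and (3.6),
$$s_{k+1}\Delta_{k+1}=s_k\big(\Delta_k-\tau_k(g_k-\bar f_k)\big)+\int_{s_k}^{s_{k+1}}(u-s_k)f(u)\,du.\tag{3.8}$$
By (i), the integral has norm at most $2D\tau_k^2/s_{k+1}$.

Let $k\ge1$, put $\epsilon=2D/s_k$, and omit the index $k$ on $\Delta,\tau,g,\bar f$. On $[s_k,s_{k+1}]$ we have $\|f\|\le\epsilon$ and $\|X'\|\le2\epsilon$. Average the inequalities
$$\big\langle F(w_i)-f(u),\ \Delta+(w_i-x_k)-(X(u)-X(s_k))\big\rangle\ge0$$
over $u$ in this interval, and over $i$ with the weights $p_i$ of the accepted trial. The result is
$$\langle g-\bar f,\Delta\rangle\ge a-\epsilon\max_i\|w_i-x_k\|-2\tau\epsilon\|g\|-2\tau\epsilon^2.$$
Together with (2.1), this gives
$$\|\Delta-\tau(g-\bar f)\|^2\le\|\Delta\|^2-4\sigma\rho^2+12\tau\epsilon\rho+5\tau^2\epsilon^2\le\|\Delta\|^2+14\tau^2\epsilon^2/\sigma.$$
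Hence, by (3.8), the numbers $U_k=s_k\|\Delta_k\|$ satisfy
$$U_{k+1}\le\big(U_k^2+56D^2\tau_k^2/\sigma\big)^{1/2}+2D\tau_k^2/s_{k+1}.$$
This also holds for $k=0$, because $s_0=0$. Induction yields
$$U_k\le D\Big(\frac{56}\sigma\sum_{j<k}\tau_j^2\Big)^{1/2}+2D\sum_{j<k}\frac{\tau_j^2}{s_{j+1}}.$$
By (3.5), $U_k\le CD\sqrt k/L$ and $s_k\ge k/(CL)$, which proves (ii). □

The error in (ii) is too large to bound $\|F(x_k)\|$ at the order $1/k$. Step 3 removes its effect at a cost of lower order. This gives the main theorem.

**Theorem 3.6.** *Let $F$ be monotone and $L$-Lipschitz with $L\ge r$, and let (1.1) have a solution. Let $x^*$ be the solution nearest to $x_0$, and let $D>0$ satisfy $D\ge\|x_0-x^*\|$. Then Algorithm 1 has the following properties.*

(a) *For every solution $\bar x$,*
$$\|y_k-\bar x\|^2\le\|x_k-\bar x\|^2-\sigma\|y_k-x_k\|^2,\qquad\|x_k-\bar x\|\le\|x_0-\bar x\|.$$
*Both $\{x_k\}$ and $\{z_j\}$ converge to $x^*$.*

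(b) *For all $N\ge1$,*
$$\|F(z(N))\|\le\Big(\frac{10}{3(1-\delta)^2}+\frac C{N^{1/8}}\Big)\frac{LD}N,$$
*where $C$ depends only on $\delta$ and $L/r$.*

(c) *Let $\omega$ be nondecreasing with $\omega(0+)=0$. Suppose in addition that $F$ is continuously differentiable on the ball of radius $2D$ about $x^*$, and that on this ball*
$$\|F'(u)-F'(v)\|\le L\,\omega(\|u-v\|/D).\tag{3.9}$$
*Then for all $N\ge1$,*
$$\|F(z(N))\|\le\Big(\frac{3\sqrt3}{2(1-\delta)^2}+\frac{C_\omega}{N^{1/8}}\Big)\frac{LD}N,$$
*where $C_\omega$ depends only on $\delta$, $L/r$ and $\omega$.*

**Proof.** The first inequality in (a) follows from (2.2), since $2\rho\ge\|y_k-x_k\|$. The second follows by induction from (2.6). Lemma 3.5 gives $x_k\to x^*$.

Consider Step 3 with $k=j^8$. Let $u^*$ be the zero of the strongly monotone map $G$, and put $v=F(u^*)=\mu(x_k-u^*)$. From $\langle v,u^*-x^*\rangle\ge0$ we get
$$\|x_k-u^*\|\le\|x_k-x^*\|\le D.\tag{3.10}$$
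Write $f=F(X(s_k))$ and $\Delta=x_k-X(s_k)$. Monotonicity between $u^*$ and $X(s_k)$ gives $\langle v-f,\mu\Delta-v\rangle\ge0$, that is,
$$\|v-\tfrac12(f+\mu\Delta)\|\le\tfrac12\|f-\mu\Delta\|.$$
By Lemma 3.5,
$$\|F(u^*)\|\le\|f\|+\mu\|\Delta\|\le2D/s_k+CLDj^{-9}.\tag{3.11}$$

The map $G$ is $2L$-Lipschitz. So in Step 3 we always have $1/(8L)\le t\le1/\mu$, and $t$ is halved at most $\log_2(8L/r)$ times. Each update $u^+=u-tG(w)$ satisfies
$$\begin{aligned}\|u^+-u^*\|^2&=\|u-u^*\|^2-2t\langle G(w),w-u^*\rangle+t^2\|G(w)-G(u)\|^2-\|w-u\|^2\\&\le\|u-u^*\|^2-2t\mu\|w-u^*\|^2-\tfrac34\|w-u\|^2\\&\le(1-\tfrac38t\mu)\|u-u^*\|^2.\end{aligned}$$
After $j^6$ repetitions, $\|z_j-u^*\|\le Ce^{-j/C}\|x_k-u^*\|$. With (3.10), this shows $z_j\to x^*$ and completes (a). With (3.11), it gives
$$\|F(z_j)\|\le2D/s_k+CLDj^{-9},\qquad k=j^8.\tag{3.12}$$

Next we count evaluations. By the time $z_j$ is complete, there have been $j^8$ accepted trials. There have been at most $C(1+\log j)$ rejected ones, since $l\le C$ and $l$ is reset only at powers of $2$. Step 3 has used at most $2\sum_{i\le j}i^6$ evaluations. The total is at most $mj^8+Cj^7$.

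If $z(N)=z_j$, then $z_{j+1}$ is not yet complete, so $N\le mj^8+Cj^7$ with a larger $C$. Thus
$$\frac1{mk}\le\frac{1+C/j}N,\qquad\frac1j\le CN^{-1/8}.\tag{3.13}$$
By (3.5), $2D/s_k\le c_1(1-\delta)^{-2}LD/(mk)$. Now (3.12) and (3.13) give (b). If there is no output yet, then $N\le C$ and $\|F(x_0)\|\le LD$, so (b) holds after enlarging $C$.

For (c), Lemma 3.5 gives $\|F(x_k)\|\le CLD/\sqrt k$. Choose $k_0$ so that $CB/\sqrt{k_0}\le1$ and $\omega(CB/\sqrt{k_0})\le\varepsilon$, with $B$ and $\varepsilon$ from Lemma 3.3. Since $\|x_k-x^*\|\le D$, (3.9) shows that Lemma 3.3 applies at every $x_k$ with $k\ge k_0$.

From the first reset at or after $k_0$, the counter $l$ therefore never passes the first even value for which $\lambda L\le(1-\delta)m/c_0$. Consequently
$$s_k\ge\frac{2(1-\delta)^2m\,(k-2k_0)}{c_0L}.$$
For $k\ge4k_0$, substitution in (3.12) and use of (3.13) prove (c). In the remaining cases $N$ is bounded in terms of $\delta$, $L/r$ and $\omega$, and (c) follows from (b) by enlarging $C_\omega$. □

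## 4. Worst-case results

In this section we compare Algorithm 1 with all deterministic methods that access $F$ through its values. Such a method may know $n$, $L$, $D$ and $\omega$, and may use any amount of storage.

For Krylov methods, the next bound is due to Shugart and Altschuler [15]. We include a proof, which covers all deterministic methods by a rotation argument of the kind introduced by Nemirovsky [12].

**Theorem 4.1.** *There are numbers $\kappa_N$ with $\liminf N\kappa_N\ge c_0$ and the following property. Let $n\ge2N+3$, and let a deterministic method return a point $z$ after $N$ evaluations. Then some affine, monotone, $L$-Lipschitz map $F$ with a zero within distance $D$ of $x_0$ gives $\|F(z)\|\ge\kappa_NLD$.*

**Proof.** We may take $L=D=1$ and $x_0=0$. Define
$$\kappa_N=\min\Big\{\max_{\zeta\in\Omega}|\zeta p(\zeta)|:\ \deg p\le N,\ p(0)=1\Big\}>0.$$
For a minimizer $p$, put $Q_N(\zeta)=\zeta p(\zeta)/\kappa_N$. The Bernstein–Walsh inequality states that $|Q_N|\le e^{(N+1)\Gamma}$ on $\mathbb C$. By Lemma 3.2(i), the functions $Q_N(\zeta/(N+1))$ form a normal family. Each limit $f$ as $N\to\infty$ is entire and satisfies
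$$f(0)=0,\qquad|e^{\zeta/c_0}f(\zeta)|\le e^{|\operatorname{Re}\zeta|/c_0}.$$
By Bernstein's inequality [4], an entire function of exponential type at most $1/c_0$ that is bounded by one on a line has derivative at most $1/c_0$ in modulus there. Thus $|f'(0)|\le1/c_0$. Since $Q_N'(0)=1/\kappa_N$, we obtain $\liminf N\kappa_N\ge c_0$.

By the minimax theorem, there is a probability measure $\nu$ on $\Omega$ with $\int|\zeta p|^2d\nu\ge\kappa_N^2$ for all admissible $p$. Regard $L^2(\nu)$ as a real Hilbert space. Let $K_j$ be the real span of $\zeta,\dots,\zeta^j$, with $K_0=\{0\}$, and let $W$ be the span of $K_{N+1}$ and the constant $1$.

Let $A$ be multiplication by $\zeta$ followed by orthogonal projection onto $W$. On $W$, this operator is monotone and has norm at most one. For $u\in K_j$ with $j\le N$,
$$A(u-1)=\zeta(u-1)\in K_{j+1},\qquad\|A(u-1)\|\ge\kappa_N.\tag{4.1}$$

We take $F(x)=UA(U^*x-1)$, where the isometry $U:W\to R^n$ is built while the method runs. Let $q_1,\dots,q_N$ be the queries and $q_{N+1}=z$. When $q_j$ appears, define $U$ on $K_j\ominus K_{j-1}$ with image orthogonal to $UK_{j-1}$ and to $q_1,\dots,q_j$. At the end, define it on $W\ominus K_{N+1}$ with image orthogonal to $UK_{N+1}$ and to all the $q_j$. The condition $n\ge2N+3$ makes this possible.

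Then $U^*q_j\in K_{j-1}$. By (4.1), $F(q_j)$ is determined by the part of $U$ already chosen, so the answers are consistent. The map $F$ is monotone and $1$-Lipschitz, and it vanishes at the unit vector $U1$. Finally, (4.1) gives $\|F(z)\|\ge\kappa_N$. □

Fix $L$ and $D$. Let $\mathcal E_N$ be the infimum, over deterministic methods with $N$ evaluations, of the worst residual over all $n$ and all monotone $L$-Lipschitz maps with a zero within distance $D$ of $x_0$. Let $\mathcal E_N(\omega)$ be the same quantity for the maps that also satisfy the hypothesis of Theorem 3.6(c).

**Corollary 4.2.** *For every nondecreasing $\omega$ with $\omega(0+)=0$,*
$$\lim_{N\to\infty}\frac{N\mathcal E_N(\omega)}{LD}=\frac{3\sqrt3}2.$$
*Without any differentiability assumption,*
$$\frac{3\sqrt3}2\le\liminf_{N\to\infty}\frac{N\mathcal E_N}{LD}\le\limsup_{N\to\infty}\frac{N\mathcal E_N}{LD}\le\frac{10}3.$$

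**Proof.** Affine maps satisfy (3.9), so Theorem 4.1 gives both lower bounds. For the upper bounds, apply Theorem 3.6 with $r=L$, let $N\to\infty$, and then let $\delta\to0$. □

These results are asymptotic and assume exact arithmetic. The numbers $m$, $C$ and $C_\omega$ produced by the proofs are large. We have made no numerical experiments and claim no advantage for small $N$.

## References

[1] J. Barzilai, J.M. Borwein, Two-point step size gradient methods, IMA J. Numer. Anal. 8 (1988) 141–148.

[2] B. Beckermann, Image numérique, GMRES et polynômes de Faber, C. R. Math. Acad. Sci. Paris 340 (2005) 855–860.

[3] B. Beckermann, L. Reichel, Error estimates and evaluation of matrix functions via the Faber transform, SIAM J. Numer. Anal. 47 (2009) 3849–3883.

[4] R.P. Boas, Entire Functions, Academic Press, New York, 1954.

[5] R.I. Boţ, E.R. Csetnek, D.-K. Nguyen, Fast optimistic gradient descent ascent (OGDA) method in continuous and discrete time, Found. Comput. Math. 25 (2025).

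[6] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, in: Proc. COLT, 2020.

[7] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.

[8] K. Hamiss, M. Alshahrani, M.N. Syed, Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity, arXiv:2605.15570, 2026.

[9] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonom. i Mat. Metody 12 (1976) 747–756.

[10] S. Lee, D. Kim, Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems, in: Proc. NeurIPS, 2021.

[11] A. Mokhtari, A. Ozdaglar, S. Pattathil, A unified analysis of extra-gradient and optimistic gradient methods for saddle point problems: proximal point approach, in: Proc. AISTATS, 2020.

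[12] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153–175.

[13] L.D. Popov, A modification of the Arrow–Hurwicz method for search of saddle points, Math. Notes 28 (1980) 845–848.

[14] L. Shen, F. Kılınç-Karzan, Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities, arXiv:2604.07662, 2026.

[15] H. Shugart, J.M. Altschuler, Min-max optimization is strictly easier than variational inequalities, arXiv:2511.03052, 2025.

[16] M. Sohrabi, J. You, S. Lacoste-Julien, E. Gorbunov, G. Gidel, Accelerated and stable convergence with anchored generalized optimistic method, arXiv:2606.21528, 2026.

[17] M.V. Solodov, B.F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, in: M. Fukushima, L. Qi (Eds.), Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1998, pp. 355–369.

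[18] P.K. Suetin, Series of Faber Polynomials, Gordon and Breach, Amsterdam, 1998.

[19] J.J. Suh, J. Park, E.K. Ryu, Continuous-time analysis of anchor acceleration, in: Proc. NeurIPS, 2023.

[20] Q. Tran-Dinh, Y. Luo, Halpern-type accelerated and splitting algorithms for monotone inclusions, arXiv:2110.08150, 2021.

[21] T. Yoon, E.K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, in: Proc. ICML, 2021.

[22] L. Zhang, W. Zhou, Spectral gradient projection method for solving nonlinear monotone equations, J. Comput. Appl. Math. 196 (2006) 478–484.
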